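# Three Axioms Determine the Composition and Alignment of Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretrained diffusion models are combined with one another, and with rewards, through weights that have no agreed basis. Khalafi, Hounie, Ding and Ribeiro proposed to take the weights from a constrained problem: minimize the largest reverse KL divergence to the pretrained models, subject to reward thresholds. We prove that this proposal is forced by three axioms that mention no divergence, weight or optimization:

- The output does not depend on how samples are encoded.
- Unrelated tasks are solved separately.
- The output is unchanged by adding a constraint it already meets, or a copy of an input model edited by the output itself.

Any other rule that obeys the first two axioms can be moved to a nearly disjoint distribution by such additions. For rules that take no rewards, one further property singles out each of the two usual operations. Preserving independence gives the minimax reverse KL product, and preserving agreed probabilities gives the minimax forward KL mixture. The results concern rules defined on all standard Borel spaces, for finitely many models with bounded density ratios and finitely many bounded rewards. No continuity is assumed.

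## 1 Introduction

A pretrained diffusion model is often tilted toward rewards (*alignment*) or combined with other models (*composition*) [2, 3]. Both operations need one weight for each reward or model. Equal weights are a poor default, since two nearly identical models then count twice as much as a third.

Khalafi et al. [1] replace the weights by constraints on expected rewards and on Kullback–Leibler (KL) divergences. The weights then return as Lagrange multipliers. They offer these problems as canonical, but the formulation involves choices of its own. One could use another divergence, aggregate the divergences differently, or set the weights without optimizing anything.

The underlying question is whether there is a right way to choose the weights. It is an old question in opinion pooling, where the classical axioms yield weighted mixtures or products and leave the weights free [4, 5, 6]. We answer it with three consistency axioms that have exactly one solution. Our contributions are as follows.

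**(i) Problem Formulation**

- We treat a method as an arbitrary map from models and reward constraints to a distribution. Density ratios and rewards are bounded, and sample spaces are standard Borel (Section 2).
- We require the map to ignore *edited copies*. These are models that take a sample from an input model and repeatedly redraw parts of it from the output distribution.

**(ii) Theoretical Analysis**

- Exactly one map satisfies the axioms. It minimizes the largest reverse KL divergence subject to the reward constraints (Theorem 1). The divergence, the minimax criterion, the product form and the weights are all conclusions.
- Without rewards, the product and mixture problems of [1] are each characterized by the axioms and one extra property (Theorem 2).

**(iii) Consequences**

- Under the first two axioms, every other rule fails the third in the strongest possible way: redundant inputs can move its output by total variation arbitrarily close to one (Corollary 1).
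- The characterization extends to unbounded density ratios for rules that are continuous in total variation (Corollary 2).

## 2 Composition and Alignment Rules

We define rules in Section 2.1 and state the axioms in Section 2.2.

### 2.1 Problems and rules in distribution space

All sample spaces are standard Borel. This includes finite sets, $\mathbb R^d$, and spaces of diffusion trajectories. Two distributions $p,q$ are *comparable* if $C^{-1}p\le q\le Cp$ for some finite $C$.

A *problem* $\mathcal P=(\mathcal Q,\mathcal G)$ consists of:

- a finite nonempty set $\mathcal Q=\{q^1,\dots,q^m\}$ of pairwise comparable models on one space;
- a finite, possibly empty, set $\mathcal G$ of bounded measurable functions.

A distribution $p$ is *feasible* if $\mathbb E_p[g]\ge0$ for all $g\in\mathcal G$. A reward $r$ with threshold $b$ corresponds to $g=r-b$. We require that some feasible distribution be comparable with the models. We write $\{q\}$ for the problem $(\{q\},\emptyset)$.

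A *rule* $\Phi$ assigns to every problem a feasible distribution comparable with its models, and satisfies $\Phi(\{q\})=q$. A *composition rule* is the same, but is defined only for problems with $\mathcal G=\emptyset$.

**Reverse KL rule:** $\Phi_{\rm R}(\mathcal P)$ is the solution of

$$
\operatorname*{minimize}_{p}\ \max_i D_{\rm KL}(p\,\|\,q^i)\quad\text{subject to}\quad \mathbb E_p[g]\ge 0\ \text{ for } g\in\mathcal G. \tag{R}
$$

For $m=1$ this is the alignment problem (UR-A) of [1]. For $\mathcal G=\emptyset$ it is their product composition (UR-C).

**Forward KL rule:** the composition rule $\Phi_{\rm F}$ returns the solution of their mixture composition (UF-C),

$$
\operatorname*{minimize}_{p}\ \max_i D_{\rm KL}(q^i\,\|\,p). \tag{F}
$$

### 2.2 Three axioms

For a Borel isomorphism $\sigma$, let $\sigma p$ be the law of $\sigma(x)$ when $x\sim p$. The problem $\sigma\mathcal P$ has models $\sigma q^i$ and constraints $g\circ\sigma^{-1}$.

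**Axiom 1 (Relabeling).** $\Phi(\sigma\mathcal P)=\sigma\Phi(\mathcal P)$.

Thus a lossless change of encoding does not affect the answer.

Next, let $\mathcal P\otimes\mathcal P'$ be the problem of generating a pair $(x,x')$. Its models are all the products $q\otimes q'$ with $q\in\mathcal Q$ and $q'\in\mathcal Q'$. Its constraints are the functions $g(x)$ and $g'(x')$ of the two problems.

**Axiom 2 (Factorization).** $\Phi(\mathcal P\otimes\mathcal P')=\Phi(\mathcal P)\otimes\Phi(\mathcal P')$.

For the last axiom, fix a distribution $p$. A *resampling step* keeps a feature $h(x)$ of a sample $x$ and redraws the sample from $p(\,\cdot\mid h=h(x))$. Here $h$ is any measurable map to a standard Borel space. Inpainting with $p$ is an example.

A *$p$-edit* of $q$ is the law obtained by drawing $x\sim q$ and applying a fixed finite sequence of resampling steps, possibly empty. If $q$ is comparable with $p$, so are its $p$-edits.

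**Axiom 3 (Redundancy).** Let $p=\Phi(\mathcal P)$. Form $\mathcal P'$ by adding finitely many $p$-edits of models of $\mathcal P$, and finitely many constraints that $p$ satisfies. Then $\Phi(\mathcal P')=p$.

An edited copy is built only from an existing model and the current answer. Axiom 3 says that submitting one gains no influence. For composition rules, the axioms apply to problems without constraints.

## 3 Composing Pretrained Models under Reward Constraints

Section 3.1 shows that the constrained rules satisfy the axioms, and Section 3.2 gives the converse.

### 3.1 The constrained rules

**Lemma 1 (Existence).** *Problems (R) and (F) have unique solutions, of the respective forms*

$$
p^\star\ \propto\ e^{\sum_{g\in\mathcal G}\gamma_g g}\prod_{i=1}^m (q^i)^{\lambda_i}
\qquad\text{and}\qquad
p^\star=\sum_{i=1}^m\lambda_i q^i,
$$

*with $\gamma\ge0$ and $\lambda$ in the probability simplex. The rule $\Phi_{\rm R}$ and the composition rule $\Phi_{\rm F}$ satisfy Axioms 1–3.*

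The proof is in Appendix C.1. The forms of the solutions come from standard duality [1, 13]. The proof gives Axiom 3 for every Markov kernel that preserves $p^\star$. This includes adding Gaussian noise and denoising exactly with $p^\star$.

### 3.2 Uniqueness

**Theorem 1 (Composition and alignment).** *A rule satisfies Axioms 1–3 if and only if it equals $\Phi_{\rm R}$.*

The proof is in Appendix C.2. Given a different rule, we construct a problem and a relabeling $\sigma$ that moves its output. We arrange that the relabeled models and constraints are all redundant. Adding them leaves the output unchanged by Axiom 3. It also makes the problem symmetric under $\sigma$, which contradicts Axiom 1.

The construction has three steps.

1. A wrong output can be improved in KL divergence, but possibly at a cost in other Rényi divergences. We attach a small test problem that pays this cost at every other order at once.
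2. In large samples, an improvement at all Rényi orders is realized by a Markov kernel, by a theorem of Mu et al. [11].
3. We turn this kernel into a finite sequence of resampling steps, using slack from step 2 to make the conversion exact.

**Corollary 1 (All or nothing).** *Let a rule $\Phi\ne\Phi_{\rm R}$ satisfy Axioms 1 and 2. For every $\epsilon>0$ there are problems $\mathcal P,\mathcal P'$, related as in Axiom 3, with*

$$
d_{\rm TV}\big(\Phi(\mathcal P),\Phi(\mathcal P')\big)>1-\epsilon .
$$

The proof is in Appendix C.3. Theorem 1 therefore still holds if Axiom 3 only limits the effect of redundant inputs to total variation $0.99$.

## 4 Composing Pretrained Models without Rewards

Section 4.1 characterizes product and mixture composition, and Section 4.2 examines the assumptions.

### 4.1 Product and mixture composition

Without rewards the axioms have more solutions. Besides $\Phi_{\rm R}$ and $\Phi_{\rm F}$, they admit the normalized minimum $p=\min_i q^i/Z$ of [19]. Indeed, the inequality $q^i\ge Zp$ passes to every $p$-edit of $q^i$. The first two rules are distinguished by the kind of agreement they respect.

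- **(AND)** If the space is $X_1\times X_2$ and the two parts are independent under every model, then they are independent under the output.
- **(OR)** If all models give an event the same probability, then the output gives it that probability.

**Theorem 2 (Product and mixture composition).** *A composition rule satisfies Axioms 1–3 and (AND) if and only if it equals $\Phi_{\rm R}$. It satisfies Axioms 1–3 and (OR) if and only if it equals $\Phi_{\rm F}$.*

The proof is in Appendix C.2.

**Remark 1.** Every weighted product satisfies (AND), and every weighted mixture satisfies (OR), however its weights depend on the models. So a scheme for choosing either kind of weights obeys the axioms only if it reproduces the corresponding constrained solution. By Theorem 1, the mixture rule has no extension to reward constraints that obeys the axioms.

### 4.2 Role of the assumptions

Axiom 3 cannot be dropped from Theorem 1. The rule that takes the equally weighted product and then aligns it using (R) satisfies Axioms 1 and 2.

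Axiom 2 cannot be dropped either. The rule that uses forward KL in (R) on two-point spaces, and reverse KL elsewhere, satisfies Axioms 1 and 3.

Bounded density ratios can be traded for continuity. For arbitrary distributions $q^1,\dots,q^m$ with average $\bar q$, the models $q^i_\epsilon=(1-\epsilon)q^i+\epsilon\bar q$ are comparable for $0<\epsilon<1$.

**Corollary 2 (Unbounded ratios).** *Suppose some distribution comparable with $\bar q$ is feasible for $\mathcal G$. Let the rule $\Phi$ satisfy Axioms 1–3. If $\Phi(\{q^i_\epsilon\}_i,\mathcal G)\to p$ in total variation as $\epsilon\to0$, then $p$ solves (R) for $q^1,\dots,q^m$. The same holds for the two composition rules of Theorem 2, with (R) and (F) respectively.*

The proof is in Appendix C.4.

## 5 Conclusion

In distribution space, three consistency axioms determine how to combine pretrained models and reward constraints. The answer is the constrained reverse KL problem of [1]. A method that targets a different distribution must depend on the encoding, couple unrelated tasks, or respond to redundant inputs.

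---

# Supplementary Materials

## A Limitations and Broader Impact

**Limitations.** The theorems identify a target distribution and give no efficient sampler for it. Axiom 1 excludes methods that use the geometry of the sample space, such as Wasserstein barycenters or averaging the scores of noised models.

Axiom 3 is a substantive requirement. It allows arbitrary features and arbitrarily long edits, and Lemma 5 shows that such edits are powerful. We do not claim uniqueness if only Gaussian edits are allowed. The problems in Corollary 1 may be very large.

**Broader impact.** The result applies when models and requirements come from several parties. Under Axioms 1 and 2, the constrained rule is the only one that edited copies and already satisfied constraints cannot influence.

## B Related Work

**Composition of generative models.** Products and mixtures of diffusion models are studied in [2, 3], and other power means in [18]. The constrained formulations are from [1]. Problem (F) is the classical minimax form of channel capacity [13]. The value of (R) without rewards is studied in [14]. These works start from a chosen formula or divergence.

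**Axioms for pooling.** Commuting with marginalization leads to mixtures [5], and commuting with Bayesian updating leads to products [6]. Within a class of pairwise fusion rules, order independence also leads to mixtures [17]. In each case the weights remain inputs. Theorem 2 determines both the formula and the weights. The model part of Axiom 3 is in the spirit of clone independence [15, 16].

**Axioms for alignment.** For one model, Theorem 1 recovers minimum relative entropy, whose axiomatic derivations are classical [7, 8, 9]; see also [20]. Relabeling, independence and the irrelevance of satisfied constraints all appear in that literature. Our first test problem uses an argument of the same kind. The new content concerns several models, where a trade-off between them must be derived.

**Tools.** We use two published theorems on statistical experiments [10, 11], stated below. The counterflow construction in Lemma 5 adapts the memory-assisted swap of [12].

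## C Proofs

### C.1 Proof of Lemma 1

**Reverse KL.** Let $\lambda$ lie in the simplex and let $f$ lie in the cone generated by $\mathcal G$. Define $p_{\lambda,f}=e^{V+f}\prod_i(q^i)^{\lambda_i}$, where the constant $V=V(\lambda,f)$ normalizes. For every $p$,

$$
\sum_i\lambda_iD_{\rm KL}(p\|q^i)=D_{\rm KL}(p\|p_{\lambda,f})+\mathbb E_p[f]+V. \tag{1}
$$

Call $(\lambda,f)$ a *certificate* if $p_{\lambda,f}$ is feasible, gives $f$ mean zero, and satisfies $D_{\rm KL}(p_{\lambda,f}\|q^i)\le V$ for all $i$. In that case (1) shows that $p_{\lambda,f}$ is the unique solution of (R).

To find a certificate, take a feasible $p_0$ comparable with the models. Since $\mathbb E_{p_0}f\ge0$, there is a constant $c>0$ with

$$
e^{-V}\ge c\,\mathbb E_{p_0}e^f\ge c\,\mathbb E_{p_0}f_+\ge\tfrac c2\|f\|_{L^1(p_0)}.
$$

The cone is finitely generated, so it is closed in a finite-dimensional subspace of $L^1(p_0)$. Hence $V$ attains its maximum. At a maximizer:

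- differentiating in the direction $g\in\mathcal G$ gives feasibility;
- rescaling $f$ shows that it has mean zero;
- moving $\lambda$ toward vertex $i$ gives $D_{\rm KL}(p_{\lambda,f}\|q^i)\le\sum_j\lambda_jD_{\rm KL}(p_{\lambda,f}\|q^j)=V$.

**Forward KL.** Put $p_\lambda=\sum_i\lambda_iq^i$ and $V=\sum_i\lambda_iD_{\rm KL}(q^i\|p_\lambda)$. Then

$$
\sum_i\lambda_iD_{\rm KL}(q^i\|p)=D_{\rm KL}(p_\lambda\|p)+V .
$$

Call $\lambda$ a certificate if $D_{\rm KL}(q^i\|p_\lambda)\le V$ for all $i$. Then $p_\lambda$ uniquely solves (F). The derivative of $V$ toward vertex $i$ is $D_{\rm KL}(q^i\|p_\lambda)-V$, so any maximizer of $V$ is a certificate.

**The axioms.** Both solutions are comparable with the models, and Axiom 1 follows from uniqueness. For Axiom 2, combine two certificates using the weights $\lambda_i\lambda'_j$ and, for (R), the function $f(x)+f'(x')$. The distributions multiply, while $V$ and the divergences add. This gives a certificate for the product problem.

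For Axiom 3, resampling steps preserve $p^\star$. By data processing, an edit of $q^i$ is no farther from $p^\star$ than $q^i$ is. The certificate therefore remains valid with zero weight on all added inputs. ∎

### C.2 Proof of Theorems 1 and 2

Lemma 1 gives the "if" directions, since weighted products satisfy (AND) and weighted mixtures satisfy (OR). For the converses, let $\Phi$ satisfy Axioms 1–3. We treat three cases together:

- **(a)** $\Phi$ is a rule. Put $t=0$.
- **(b)** $\Phi$ is a composition rule with (AND). Put $t=0$.
- **(c)** $\Phi$ is a composition rule with (OR). Put $t=1$.

#### C.2.1 Preliminaries

For comparable $p,q$, let $L=dq/dp$ and define

$$
D_s(p,q)=\frac{\omega(s)}{s(s-1)}\log\mathbb E_p[L^s],\qquad \omega(s)=\max\{1,|s|\}.
$$

This extends continuously to the compact interval $\overline{\mathbb R}=[-\infty,\infty]$, with

$$
D_0=D_{\rm KL}(p\|q),\quad D_1=D_{\rm KL}(q\|p),\quad D_{\infty}=\log\operatorname{ess\,sup}L,\quad D_{-\infty}=-\log\operatorname{ess\,inf}L .
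$$

Up to positive factors, these are the Rényi divergences of all positive orders in both directions. Each is additive over products and invariant under relabeling.

We use the following observation twice. If $\log\mathbb E_p[L^s]$ is smooth in $s$ and a parameter, then so is $D_s/\omega(s)$. This holds because the logarithm vanishes at $s=0$ and $s=1$.

For pairs $E=(p,q)$ and $F=(p',q')$, write $E\preceq F$ if some Markov kernel $K$ has $p'K=p$ and $q'K=q$. This order is transitive and respects products, and $E\preceq E\otimes F$. For pairs of comparable distributions we use two known facts.

**Fact 1 ([10]).** *$E\preceq F$ if and only if $\mathbb E_p(L-a)_+\le\mathbb E_{p'}(L'-a)_+$ for all real $a$, where $L'=dq'/dp'$.*

**Fact 2 ([11, Theorem 1]).** *If $p\ne q$ and $D_s(E)<D_s(F)$ for all $s\in\overline{\mathbb R}$, then $E^{\otimes k}\preceq F^{\otimes k}$ for all sufficiently large $k$.*

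The strict inequalities at $s=\pm\infty$ supply the genericity condition of [11].

#### C.2.2 Four lemmas

**Lemma 2 (Symmetry).** *Let $p=\Phi(\mathcal P)$ and let $\sigma$ be a Borel involution. Suppose $\sigma p$ is feasible, and each $\sigma q^i$ is a $p$-edit of some model of $\mathcal P$. Then $\sigma p=p$.*

*Proof.* Add all models $\sigma q^i$ and all constraints $g\circ\sigma$. By Axiom 3 the output is still $p$. The enlarged problem is invariant under $\sigma$, so Axiom 1 gives $\sigma p=p$. ∎

The next three lemmas are proved in Appendix D.

**Lemma 3 (Test problems).** *In each case there is a continuous $\beta:\overline{\mathbb R}\to[0,\infty)$, vanishing only at $t$, with the following property. For each $\theta>0$ there are a problem $\mathcal T_\theta$ in the domain of $\Phi$, with output $\pi$, and an involution $\varphi$, such that $\varphi\pi$ is feasible and comparable with $\pi$. Moreover, as $\theta\to0$,*

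$$
D_s(\pi,c)-D_s(\varphi\pi,c)=\theta\beta(s)+o(\theta),
$$

*uniformly over $s\in\overline{\mathbb R}$ and the models $c$ of $\mathcal T_\theta$.*

**Lemma 4 (Large samples).** *Let $\mathcal B$ be a finite set of distributions comparable with $P$. Let $\sigma$ be a Borel involution with $\sigma P$ comparable with $P$, and let $\eta\in(0,1)$ be rational. Suppose each $Q\in\mathcal B$ has a partner $Q^+\in\mathcal B$ with*

$$
D_s(\sigma P,Q)<(1-\eta)D_s(P,Q)+\eta D_s(P,Q^+)\qquad\text{for all }s\in\overline{\mathbb R}. \tag{2}
$$

*Then there are $n$ and $\epsilon_0>0$ with the following property. For every $n$-fold product $\mathbf Q$ of members of $\mathcal B$ and every $\epsilon\in[0,\epsilon_0)$, there are such a product $\mathbf Q'$ and a kernel $K$ preserving $P^{\otimes n}$ with*

$$
\sigma\mathbf Q=(1-\epsilon)\,\mathbf Q'K+\epsilon P^{\otimes n}.
$$

*Here $\sigma$ acts on each coordinate.*

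**Lemma 5 (Editing).** *For every distribution $p$ and $\epsilon_0>0$, there are $\epsilon\in[0,\epsilon_0)$ and an auxiliary distribution $\mu$ with the following property. For every kernel $K$ preserving $p$ and every $q$ comparable with $p$, the distribution $\big((1-\epsilon)qK+\epsilon p\big)\otimes\mu$ is a $(p\otimes\mu)$-edit of $q\otimes\mu$.*

#### C.2.3 Completing the proof

Suppose $p=\Phi(\mathcal P)$ differs from the solution $p^\star$ of (R), or of (F) in case (c). Number the models so that $q^1$ maximizes $D_t(p,q^i)$. By uniqueness,

$$
\Delta:=D_t(p,q^1)-\max_iD_t(p^\star,q^i)>0 .
$$

For $\eta\in[0,1]$, the distribution $p_\eta=(1-\eta)p+\eta p^\star$ is feasible. Define

$$
a_i(s,\eta)=(1-\eta)D_s(p,q^i)+\eta D_s(p,q^1)-D_s(p_\eta,q^i)-D_s(p,p_\eta).
$$

We have $a_i(s,0)=0$. Since density ratios are bounded, $\partial_\eta a_i$ is jointly continuous for real $s$ and $\eta$ near zero.

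**Orders near $t$.** By convexity of KL divergence, $a_i(t,\eta)\ge\eta\Delta-D_t(p,p_\eta)$, and the last term is $O(\eta^2)$. Thus $\partial_\eta a_i(t,0)\ge\Delta$. So there is $\delta>0$ such that, for all $i$,

$$
a_i(s,\eta)\ge\eta\Delta/2\qquad\text{when }|s-t|\le\delta\text{ and }0\le\eta\le\delta. \tag{3}
$$

**All orders.** There is a constant $C$ such that, for small $\eta\ge0$,

$$
a_i(s,\eta)\ge-C\eta\qquad\text{for all }s\in\overline{\mathbb R}. \tag{4}
$$

For $|s|\le2$ this follows from continuity of $\partial_\eta a_i$. For $|s|\ge2$, use the bound $|\log(dp_\eta/dp)|\le C_0\eta$. It gives

$$
|D_s(p_\eta,q^i)-D_s(p,q^i)|\le C_0\eta,\qquad D_s(p,p_\eta)\le2C_0\eta .
$$

The functions $s\mapsto D_s(p,q^i)$ are bounded, so (4) follows.

**Attaching the test problem.** By compactness, choose $C_1$ with $C_1\beta(s)\ge C+1$ whenever $|s-t|\ge\delta$. Set $\theta=C_1\eta$ and

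$$
\mathcal S=\mathcal P\otimes\{p_\eta\}\otimes\mathcal T_\theta .
$$

By Axiom 2, the output of $\mathcal S$ is $P=p\otimes p_\eta\otimes\pi$. Let $\sigma$ swap the first two coordinates and apply $\varphi$ to the third. Then $\sigma P=p_\eta\otimes p\otimes\varphi\pi$ is feasible and comparable with $P$. It differs from $P$ when $\eta>0$.

For a model $Q=q^i\otimes p_\eta\otimes c$, take $Q^+=q^1\otimes p_\eta\otimes c$. By additivity, the right side of (2) minus the left side equals

$$
a_i(s,\eta)+D_s(\pi,c)-D_s(\varphi\pi,c).
$$

By (3), (4) and Lemma 3, this is at least $\eta\min\{1,\Delta/2\}-o(\eta)$, uniformly in $s$. Fix a rational $\eta>0$ small enough that (2) holds.

**The contradiction.** Lemma 4 gives $n$ and $\epsilon_0$. Lemma 5, applied to $P^{\otimes n}$, gives $\epsilon$ and $\mu$. The problem $\mathcal S^{\otimes n}\otimes\{\mu\}$ has output $P^{\otimes n}\otimes\mu$. Let $\sigma$ act on each copy of $\mathcal S$ and fix the last coordinate.

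By Lemmas 4 and 5, the image of every model under $\sigma$ is an edit of a model. The image of the output is feasible. Lemma 2 now gives $\sigma P=P$, a contradiction. ∎

### C.3 Proof of Corollary 1

By Theorem 1, Axiom 3 fails for some $\mathcal P_0,\mathcal P_0'$ with outputs $p\ne p'$. A resampling step on one coordinate is also a resampling step for $p^{\otimes k}$, if the other coordinates are included in the feature. Hence $\mathcal P_0^{\otimes k}$ and $(\mathcal P_0')^{\otimes k}$ are related as in Axiom 3. Their outputs are $p^{\otimes k}$ and $(p')^{\otimes k}$, whose distance tends to one by the law of large numbers. ∎

### C.4 Proof of Corollary 2

By Theorems 1 and 2, the outputs solve the smoothed problems. The limit $p$ is feasible because the constraint functions are bounded. Let $p'$ be any feasible distribution.

For (R), the optimal value of the smoothed problem is at most $\max_iD_{\rm KL}(p'\|q^i)-\log(1-\epsilon)$. For (F), use the candidate $(1-\epsilon)p'+\epsilon\bar q$. Joint convexity then bounds the optimal value by $\max_iD_{\rm KL}(q^i\|p')$.

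KL divergence is jointly lower semicontinuous in total variation. So in both cases the objective at $p$ is at most the objective at $p'$. ∎

## D Additional Proofs

### D.1 Proof of Lemma 3

All three constructions share the following data:

- a finite space $Y=Y_+\cup Y_-$ and an involution $\varphi$ exchanging its two halves;
- a $\varphi$-invariant distribution $\pi_0$ with full support;
- the distribution $\pi_\theta\propto e^{\mp\theta}\pi_0$ on $Y_\pm$, for which $\varphi\pi_\theta=\pi_{-\theta}$.

The models have the form $c\propto w\,\pi_\theta$ for positive functions $w$. Write $M_\pm(s)=\mathbb E_{\pi_0}[w^s\mid Y_\pm]$ and $z=2^s$. We first identify the output in each case.

**Case (a).** Let $Y=\{0,1,2,3\}$, $Y_+=\{1,3\}$, $\varphi(y)=3-y$ and $\pi_0=\mathrm{Binomial}(3,\frac12)$. There is one model, with $w(y)=2^y$. The constraints $\pm(y-\frac32)$ fix the mean at $\frac32$. Both halves have conditional mean $\frac32$, so $\pi_{\pm\theta}$ are feasible. Here

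$$
M_+=\frac{z^3+3z}{4},\qquad M_-=\frac{3z^2+1}{4},\qquad M_+-M_-=\frac{(z-1)^3}{4}. \tag{5}
$$

Let $\nu$ be the output and put $v=\nu/c$. With $U$ uniform on $[0,1]$, the problem $\mathcal T_\theta\otimes\mathcal T_\theta\otimes\{U\}$ has output $\nu\otimes\nu\otimes U$.

Fix $y\in\{1,2\}$. In $Y^2\times[0,1]$, choose one interval over $(y-1,y+1)$, one over $(y+1,y-1)$, and two disjoint intervals over $(y,y)$. Choose them with the same positive mass under the model. Let $\sigma$ exchange the first with the third and the second with the fourth, by affine maps, and fix all other points.

This involution preserves the model. Applied to the output, it transfers the same signed mass from $(y,y)$ to each of the other two points, so both coordinate means are unchanged. Lemma 2 shows that it preserves the output. Hence $v(y)^2=v(y-1)v(y+1)$.

It follows that $\nu(y)\propto\pi_\theta(y)e^{ay}$ for some $a$. The mean is strictly increasing in $a$, so feasibility forces $\nu=\pi_\theta$.

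**Case (b).** Let $Y=\{+,-\}\times\mathbb Z_4$, let $\varphi$ flip the sign, and let $\pi_0$ be uniform. For $k\in\mathbb Z_4$ define $c_k(\pm,j)\propto w_\pm(j-k)\,\pi_\theta(\pm,j)$, where

$$
w_+=(8,2,2,2),\qquad w_-=(1,4,4,4).
$$

Again (5) holds. Let $\mathcal T_\theta$ have the four models $c_k^{\otimes4}$ on $Y^4$.

By (AND) and invariance under coordinate permutations, each coordinate is independent of the others under the output. So the output is $\nu^{\otimes4}$ for some $\nu$. Invariance under simultaneous cyclic shifts gives $\nu(\pm,j)=\nu_\pm$.

Let $\mathbf y_\pm=((\pm,0),(\pm,1),(\pm,2),(\pm,3))$. The entries of both $w_+$ and $w_-$ have product $64$. So every model gives $\mathbf y_+$ and $\mathbf y_-$ masses in the ratio $e^{-4\theta}:e^{4\theta}$.

Take a coin $\mu(\pm)\propto e^{\pm4\theta}$. Exchanging the two points $(\mathbf y_+,+)$ and $(\mathbf y_-,-)$ preserves every model of $\mathcal T_\theta\otimes\{\mu\}$. Axioms 1 and 2 give $\nu_+^4e^{4\theta}=\nu_-^4e^{-4\theta}$, so $\nu=\pi_\theta$.

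We let $\varphi$ act only on the first of the four coordinates. The other three then cancel in the difference of divergences.

**Case (c).** Use the same definitions on $\{+,-\}\times\mathbb Z_9$, with

$$
w_+=(8,2,2,2,2,2,2,2,2),\qquad w_-=(4,4,4,4,4,1,1,1,1).
$$

Let $\mathcal T_\theta$ have the nine models $c_k$. Both lists sum to $24$, so each model gives $Y_+$ probability $\pi_\theta(Y_+)$. By (OR) and shift invariance, the output is $\pi_\theta$. Here

$$
M_+=\frac{z^3+8z}{9},\qquad M_-=\frac{5z^2+4}{9},\qquad M_+-M_-=\frac{(z-1)(z-2)^2}{9}. \tag{6}
$$

**The expansion.** Put $\psi=\frac12\log(M_+/M_-)$. By (5) or (6), $\psi(s)/s$ extends continuously to $\overline{\mathbb R}$. It is positive except at $s=t$, and it equals $\frac12\log2$ at $\pm\infty$.

Let $H(s,\theta)=D_s(\pi_\theta,c)-D_s(\pi_{-\theta},c)$. For real $s\ne0,1$, summing over the two halves gives

$$
\begin{aligned}
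H(s,\theta)&=\frac{\omega(s)}{s(s-1)}\log\frac{\cosh(\psi(s)-\theta)}{\cosh(\psi(s)+(1-2s)\theta)}\\
&=\frac{2\theta\,\omega(s)}{s}\int_0^1\tanh\big(\psi(s)-\theta-2x(s-1)\theta\big)\,dx .
\end{aligned}
$$

Define $\beta(s)=2\omega(s)\tanh(\psi(s))/s$, extended continuously. It is nonnegative, vanishes only at $t$, and has $\beta(\pm\infty)=2$. Since $H/\omega$ is smooth and $H(s,0)=0$, we have $H/\theta\to\beta$ uniformly on bounded sets of $s$.

It remains to treat large $|s|$. For $|s|\ge2$ we have $\psi(s)/s\ge\kappa$ for some $\kappa>0$. The argument of $\tanh$ differs from $\psi(s)$ by at most $4|s|\theta$. So for $\theta\le\kappa/8$, both $H/\theta$ and $\beta$ lie in $[2\tanh(\kappa|s|/2),\,2]$. This interval shrinks to a point as $|s|\to\infty$, so the convergence is uniform on $\overline{\mathbb R}$. ∎

### D.2 Proof of Lemma 4

Put $E_Q=(P,\sigma Q)$ and $F_Q=(P,Q)$. Relabeling gives $D_s(E_Q)=D_s(\sigma P,Q)$. Choose $\ell>0$ such that every $E_Q$ has log-likelihood ratio in $[-\ell,\ell]$.

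Let $G$ be the pair on two points whose likelihood ratio $\Gamma$ takes the values $e^{\pm2\ell}$. Among mean-one laws on an interval, the law on its endpoints maximizes every convex expectation. So Fact 1 gives $E_Q\preceq G$.

**Blocks.** By compactness, (2) holds with a uniform margin. For large $N_0$ with $\eta N_0$ an integer, we therefore have

$$
D_s\big(E_Q^{\otimes N_0}\otimes G\big)<D_s\big(F_Q^{\otimes(1-\eta)N_0}\otimes F_{Q^+}^{\otimes\eta N_0}\big)\qquad\text{for all } s \text{ and } Q.
$$

Apply Fact 2 and discard all but one copy of $G$. This gives an integer $N$, common to all $Q$, with

$$
E_Q^{\otimes N}\otimes G\ \preceq\ F_Q^{\otimes(1-\eta)N}\otimes F_{Q^+}^{\otimes\eta N}. \tag{7}
$$

Let $n=|\mathcal B|N(N+1)$ and $\mathbf P=P^{\otimes n}$. Given $\mathbf Q$, group its equal factors into blocks of size $N$. Fewer than $|\mathcal B|N$ factors remain, and there are at least $|\mathcal B|N$ blocks.

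Apply (7) to each block. Each remaining factor is dominated by one of the resulting copies of $G$, and at least one copy is left over. Pad the right side with arbitrary pairs $F_Q$ to reach $n$ factors. We obtain a product $\mathbf Q'$ with

$$
(\mathbf P,\sigma\mathbf Q)\otimes G\ \preceq\ (\mathbf P,\mathbf Q'). \tag{8}
$$

**Using the spare copy.** Let $L=d(\sigma\mathbf Q)/d\mathbf P$ under $\mathbf P$, and take $\Gamma$ independent of $L$. The variable $\log L$ is a sum of independent terms in $[-\ell,\ell]$. Moving these terms from their minima to their maxima one at a time shows that its support has no gap longer than $2\ell$.

Let $I=[e^{-\ell}\operatorname{ess\,inf}L,\ e^{\ell}\operatorname{ess\,sup}L]$. For every $a\in I$, the event $Le^{-2\ell}<a<Le^{2\ell}$ thus has positive probability. Jensen's inequality conditional on $L$ is strict on this event, so

$$
\mathbb E(L\Gamma-a)_+>\mathbb E(L-a)_+\qquad\text{for all }a\in I .
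$$

By continuity, the gap has a positive lower bound on $I$.

The variable $L_\epsilon=(L-\epsilon)/(1-\epsilon)$ has mean one and tends uniformly to $L$ as $\epsilon\to0$. For small $\epsilon$ it takes values in $I$, and

$$
\mathbb E(L_\epsilon-a)_+\le\mathbb E(L\Gamma-a)_+
$$

for all $a\in I$. The inequality also holds for $a\notin I$, by Jensen's inequality, since the left side is then $(1-a)_+$.

Fact 1 and (8) now give a kernel $K$ with $\mathbf PK=\mathbf P$ and $\mathbf Q'K=L_\epsilon\mathbf P$. This is the required identity. There are finitely many $\mathbf Q$, so one $\epsilon_0$ serves for all. ∎

### D.3 Proof of Lemma 5

**Reversible kernels.** Let $R$ be a kernel on $Y$ that is reversible for $\pi$. This means that $J(dy,dy')=\pi(dy)R(y,dy')$ is symmetric. Let $\mu_0$ be uniform on $[0,1]\times\{0,1\}\times\{1,\dots,N\}$. We claim that resampling steps for $\pi\otimes\mu_0$ can perform

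$$
\nu\otimes\mu_0\ \longmapsto\ \big((1-\delta)\,\nu R+\delta\,\nu\big)\otimes\mu_0 \tag{9}
$$

for every $\nu$ comparable with $\pi$. Here $\delta$ depends only on $N$ and tends to zero as $N\to\infty$.

Write $R(y,\cdot)$ as the law of a measurable function $\tau(y,\xi)$ of a uniform $\xi\in[0,1]$. For a state $(y,\xi,e,j)$, call $(e,j)$ its *cell* and $e$ its *side*. Define its *label* to be $(y,\tau(y,\xi))$ on side $0$ and $(\tau(y,\xi),y)$ on side $1$. Under $\pi\otimes\mu_0$, the label has law $J$ in every cell, so it is independent of the cell.

Let the feature $h_{ij}$ report the label and the cell, except that it does not distinguish cell $(0,i)$ from cell $(1,j)$. Its resampling step keeps the label. A state in either of these two cells is sent to each of them with probability $\frac12$. Other states keep their cell.

Apply these $N^2$ steps in lexicographic order of $(i,j)$. After a state takes part in step $(i,j)$, it next takes part in step $(i,j+1)$ if it is on side $0$, and in step $(i+1,j)$ if it is on side $1$. It stops when an index exceeds $N$.

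A state starting in cell $(0,i)$ enters at step $(i,1)$. It therefore ends on side $0$ only if at least $N$ of $2N-i$ fair coins choose side $0$. By Hoeffding's inequality, this has probability at most $e^{-i^2/(4N)}$. The other side is symmetric. So the probability of ending on the starting side is

$$
\delta\le\frac1N\sum_{i=1}^Ne^{-i^2/(4N)}\le\frac{2}{\sqrt N}.
$$

The motion of the cell is independent of the initial $(y,\xi)$. Since the label is kept, the final $Y$-coordinate is $\tau(y,\xi)$ if the side has changed, and $y$ otherwise. A last step keeps only the $Y$-coordinate and redraws the rest from $\mu_0$. This proves (9).

**General kernels.** Let $p$ be a distribution on $X$. Take $Y=X\times X$, $\pi=p\otimes p$ and $\mu=p\otimes\mu_0$. We suppress the factor $\mu_0$ and start from $q\otimes p$.

The coordinate swap is reversible for $\pi$. Apply (9) to it, and then redraw the first coordinate from $p$. The result is $p\otimes\tilde q$, where $\tilde q=(1-\delta)q+\delta p$.

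Next define $K^*$ by $p(dx)K(x,dy)=p(dy)K^*(y,dx)$, and call this joint law $W(dx,dy)$. Set

$$
R\big((x,x'),\cdot\big)=K(x',\cdot)\otimes K^*(x,\cdot).
$$

Under $\pi$, the input $(x,x')$ and output $(y,y')$ of $R$ have joint law $W(dx',dy)\,W(dy',dx)$. This is unchanged when input and output are exchanged, so $R$ is reversible.

Applying (9) gives $(1-\delta)\,\tilde qK\otimes p+\delta\,p\otimes\tilde q$. Redrawing the second coordinate from $p$ leaves

$$
\Big((1-\delta)^2\,qK+\big(1-(1-\delta)^2\big)\,p\Big)\otimes p .
$$

The lemma follows with $\epsilon=1-(1-\delta)^2$ and $N$ large enough. ∎
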